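# The Price of Hard Selection in Learning with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Dietrich and Opper, a class centre in $N$ dimensions is estimated by a Hebbian sum over $\alpha N$ examples, some of which are outliers. Examples are either weighted (soft selection) or kept and discarded (hard selection). We study the best possible hard selection, for a Gaussian prior, known parameters and $N\to\infty$. The best soft selection is Bayes optimal, and at every $\alpha$ all hard selections are strictly worse. For large $\alpha$ the smallest relative loss is $(K+o(1))e^{-2s\alpha}$, and we compute $K$ and $s$ for both the quadratic and the angular error. In the same regime, a polynomial time rule has relative quadratic loss $O(1/\alpha)$, while every rule that is stable under small changes of the data loses at least order $1/(\alpha\ln\alpha)$.

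## 1 Introduction

A learner who distrusts part of the training set can give each example a weight between zero and one, or can keep some examples and discard the rest. Dietrich and Opper [1] compared such *soft* and *hard* selections for two Gaussian classes mixed with outliers. Their replica calculation favours the soft algorithm. It predicts that their hard algorithm fails beyond a critical fraction of outliers, however many examples are supplied. Related differences between hard and soft assignments are studied in [2–4]. These works concern particular assignment rules.

In this paper we ask how far hard selection can be improved. The estimate keeps the Hebbian form used in [1], but the selected subset may be any function of the data. We prove that no such rule reaches the Bayes error at any finite number $\alpha$ of examples per dimension. The unavoidable loss is nevertheless exponentially small in $\alpha$, for every fixed fraction of outliers. As $\alpha\to\infty$, our upper and lower bounds agree in both the exponent and the prefactor.

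The unrestricted Bayes error is known from the theory of rank one matrix estimation [5, 6]. Optimal learning with discrete components of the estimate was considered in [7], and worst case guarantees for small selected subsets in [8]. The closest mathematical work concerns the balancing of random vectors [9, 10] and the symmetric binary perceptron [11, 12]. There, signed sums of $\alpha N$ Gaussian vectors are brought within a relative distance of order $2^{-\alpha}$ of the origin. This is the source of the factor $4^{-\alpha}$ in our angular error.

Those results do not settle the present question, because our target is the posterior mean. It is a nonlinear function of the very vectors being selected, and could in principle coincide with one of their subset sums. Controlling this dependence is the main part of the work.

Section two defines the problem. Section three describes the optimal soft selection and its distance from the hard ones. Section four gives an efficient algorithm, and section five contains the theorems and a discussion. The longer proofs are in the appendices. No replica assumption is used.

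## 2 The Learning Problem

There are $p=\lfloor\alpha N\rfloor$ examples $(\xi^\mu,S^\mu)$ with uniform labels $S^\mu=\pm1$. Independent hidden variables $V_\mu\in\{0,1\}$ mark the informative examples, with
$$\mathbb P(V_\mu=1)=\epsilon=\frac1{e^\eta+1}.$$
The input $\xi^\mu$ is Gaussian with mean $V_\mu S^\mu B/\sqrt N$ and variance $1/\gamma$ in each direction. The parameters $\eta\in\mathbb R$ and $\gamma>0$ are fixed and known. In [1], $B^2=N$ and the learner uses a standard Gaussian prior. We draw $B$ from that prior, so that $B^2/N\to1$.

Put $x_\mu=\sqrt\gamma\,S^\mu\xi^\mu$ and $\theta=\sqrt{\gamma/N}\,B$. Then
$$x_\mu=V_\mu\theta+\text{standard Gaussian noise},\qquad \theta\sim\mathcal N(0,\gamma\,\mathrm{Id}/N).$$
Let $X$ be the matrix with rows $x_\mu$. In these units, both algorithms of [1] return a vector
$$J(w)=\frac{X^Tw}{n(w)},\qquad n(w)=\sum_\mu w_\mu+\frac N\gamma. \tag{1}$$
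A *soft selection rule* chooses $w\in[0,1]^p$ from the data. A *hard selection rule* chooses $w\in\{0,1\}^p$. As in [1], performance is measured by
$$\Delta=\frac1\gamma\,\mathbb E|J-\theta|^2,\qquad \Phi=\frac1\pi\,\mathbb E\,\angle(J,\theta),$$
where the angle is $\pi/2$ if $J=0$. Let $\Delta_h$ and $\Phi_h$ be the respective minima over all hard rules. Let $\Delta_B$ and $\Phi_B$ be the errors of the posterior mean $\hat\theta=\langle\theta\rangle$, where brackets denote posterior averages.

Given $V$ and $X$, the vector $\theta$ is Gaussian with mean $J(V)$ and covariance $\mathrm{Id}/n(V)$. Define
$$\hat w_\mu=\frac{\langle V_\mu/n(V)\rangle}{\langle1/n(V)\rangle}\in[0,1].$$
Then $n(\hat w)=1/\langle1/n(V)\rangle$, and hence $J(\hat w)=\hat\theta$. Thus soft selection attains the Bayes error exactly. For any rule,
$$\Delta=\Delta_B+\frac1\gamma\,\mathbb E|J-\hat\theta|^2,\qquad\text{and}\qquad \Delta_B\ge\frac1{1+\alpha\epsilon\gamma}. \tag{2}$$
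The inequality follows by revealing $V$ and using Jensen's inequality.

We always let $N\to\infty$ first, and "whp" means with probability tending to one in this limit. The symbol $o_\alpha(1)$ denotes a quantity bounded, for all large $N$, by a function of $\alpha$ that vanishes as $\alpha\to\infty$. Positive constants $c,C$ depend only on $\eta,\gamma$ unless stated otherwise. The operator norm is $\|\cdot\|$. Since $|J(w)|\le\gamma\sqrt p\,\|X\|/N$ has bounded moments, events of vanishing probability do not affect the limiting errors.

## 3 Analysis by Statistical Mechanics

We begin with the optimal soft weights. Write $\sigma(u)=1/(1+e^{-u})$. For $\chi\ge0$, let $G_\chi(u)\in(0,1)$ be the solution of
$$\ln\frac G{1-G}+\eta+\chi G=u.$$
It is $\frac14$-Lipschitz in each of $u$ and $\chi$. The weight function of the soft EM algorithm in [1] is $G_0$. For a standard Gaussian $z$, put
$$I(q)=\mathbb E\,\sigma(V_1q+\sqrt q\,z-q/2-\eta)^2.$$
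The quantity being squared is the posterior mean of $V_1$ given $V_1q+\sqrt q\,z$. Therefore $I(q)\ge\epsilon^2$.

**Proposition 1.** *Fix any $\alpha>0$ and put $q=|\hat\theta|^2$. As $N\to\infty$:*

*(a) The Frobenius norm of $\mathrm{Cov}(\theta\mid X)$ tends to zero in mean.*

*(b) In probability, $p^{-1}\sum_\mu\big[\hat w_\mu-G_{(\gamma-q)_+}(x_\mu\cdot\hat\theta-q/2)\big]^2\to0$.*

*(c) In probability, $q-\alpha\gamma(\gamma-q)I(q)\to0$.*

*(d) There is $c(\alpha)>0$ such that, with probability at least $1/3$ for large $N$, $\mathrm{dist}(\hat w,\mathbb Rw)\ge c(\alpha)\sqrt p$ for all $w\in\{0,1\}^p$.*

Parts (b) and (c) are the usual cavity equations [5, 6]. Appendix A gives a direct proof that also holds at phase transitions.

The roots of the equation in (c) lie in a compact subset of $(0,\gamma)$. By (a), $a\cdot(\theta-\hat\theta)\to0$ for any unit vector $a$ computed from the data. Consequently $\theta\cdot\hat\theta-q\to0$, and every sequence of rules satisfies
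$$\cos\angle(J,\theta)-\sqrt{q/\gamma}\,\cos\angle(J,\hat\theta)\to0 \tag{3}$$
in probability. In particular, $\Phi_B$ is asymptotically optimal.

Every root satisfies $\gamma-q\le1/(\alpha\epsilon^2)$. For large $\alpha$, the function in (c) is strictly increasing on this range, so the root is unique. From now on we denote it by $\gamma-\chi$ and write $I=I(\gamma)$. Then
$$\chi=\frac1{\alpha I}+O(\alpha^{-2}),\qquad \Delta_B\to\frac\chi\gamma,\qquad \sin^2(\pi\Phi_B)\to\frac\chi\gamma. \tag{4}$$

We turn to hard selection. Introduce the scalar field and its ideal weight,
$$y\sim(1-\epsilon)\mathcal N(0,1)+\epsilon\,\mathcal N(\sqrt\gamma,1),\qquad g=\sigma(\sqrt\gamma\,y-\gamma/2-\eta),$$
so that $\mathbb Eg=\epsilon$ and $\mathbb Eg^2=I$. We shall approximate $\kappa\hat\theta$, with $\kappa=1$ for the quadratic error and $\kappa=\epsilon$ for the angle. Define
$$s=\min_{\lambda}\ \mathbb E\ln\big(1+e^{\lambda(y-\kappa\sqrt\gamma)}\big)>0. \tag{5}$$
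With $\lambda$ the unique minimizer, put
$$m=\sigma\big(\lambda(y-\kappa\sqrt\gamma)\big),\quad \bar m=\mathbb Em,\quad v=\mathbb E\,m(1-m),\quad d=\mathbb E\Big(m-\frac{\kappa\bar m}{I}\,g\Big)^2. \tag{6}$$
Stationarity in (5) gives $\mathbb E\,my=\kappa\sqrt\gamma\,\bar m$. One may regard $m$ as the probability of keeping an example with field $y$, and $s$ as the entropy per example of this choice. Finally, let
$$\Sigma=\alpha s+\frac{\kappa\lambda}{\sqrt\gamma}\Big(\frac{\bar m}I-1\Big),\qquad D_\kappa=\frac v{\alpha\bar m^2}\exp\Big(\frac dv-1-2\Sigma\Big). \tag{7}$$
For $\kappa=\epsilon$ we have $\lambda=0$, $m=1/2$ and $s=\ln2$, which gives
$$D_\epsilon=\alpha^{-1}e^{-\epsilon^2/I}\,4^{-\alpha}.$$

**Proposition 2.** *For large $\alpha$, whp,*
$$\min_{w\in\{0,1\}^p}|J(w)-\hat\theta|^2=(1+o_\alpha(1))\,D_1,$$
$$\min_{w\in\{0,1\}^p}\angle(J(w),\hat\theta)^2=(1+o_\alpha(1))\,\frac{D_\epsilon}{\epsilon^2\gamma}.$$

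The proof occupies appendices B and C.

## 4 The Rounding Algorithm

Proposition 2 does not say how to find good selections. A weaker guarantee follows from linear algebraic rounding, as in [13].

Start with $\hat w$. As long as more than $N+1$ coordinates are fractional, there is a nonzero direction supported on them that preserves both $X^Tw$ and $\sum_\mu w_\mu$. Move in this direction until another coordinate reaches $0$ or $1$. This ends at a vector $u$ with $J(u)=\hat\theta$ and at most $N+1$ fractional coordinates.

Now draw independent $w_\mu\in\{0,1\}$ with means $u_\mu$. By (1),
$$J(w)-\hat\theta=\frac1{n(w)}\sum_\mu(w_\mu-u_\mu)(x_\mu-\hat\theta).$$
The sum has conditional mean square at most
$$\tfrac14(N+1)\max_\mu|x_\mu-\hat\theta|^2=(1+o(1))N^2/4.$$
Also $n(w)/N\to\alpha\epsilon+1/\gamma$. For every $\alpha$, this rule therefore satisfies
$$\limsup_{N\to\infty}\,(\Delta-\Delta_B)\le\frac\gamma{4(1+\alpha\epsilon\gamma)^2}. \tag{8}$$

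For large $\alpha$, the starting weights are also easy to compute. Set
$$\Psi(\vartheta)=\frac1p\sum_\mu G_\chi\big(x_\mu\cdot\vartheta-|\vartheta|^2/2\big)(x_\mu-\vartheta)-\frac N{p\gamma}\,\vartheta. \tag{9}$$
Iterate $\vartheta\mapsto\vartheta+c\,\Psi(\vartheta)$ with a small constant $c$, starting from the rescaled Hebbian vector $X^T\mathbf 1/(\epsilon p)$. Appendix B shows that whp the iterates converge geometrically to a point at distance $o(1)$ from $\hat\theta$. By Proposition 1(b), after $\lceil\ln N\rceil$ steps the weights in (9) differ from $\hat w$ by $o(\sqrt p)$. Rounding them gives (8) with polynomially many arithmetic operations.

## 5 Results and Discussion

### 5.1 Optimal Hard Selection

**Theorem 1.** *For all $\eta\in\mathbb R$ and $\gamma,\alpha>0$,*
$$1<\liminf_{N\to\infty}\frac{\Delta_h}{\Delta_B}\le\limsup_{N\to\infty}\frac{\Delta_h}{\Delta_B}\le1+\frac1{4\alpha\epsilon},\qquad \liminf_{N\to\infty}\frac{\Phi_h}{\Phi_B}>1.$$
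*For large $\alpha$, a randomized polynomial time rule satisfies the upper bound.*

*Proof.* The upper bound follows from (2) and (8). In the rest of this proof, constants may depend on $\alpha$. By (2) and (3), it suffices to find $\delta>0$ such that, with probability bounded below, every hard selection has $\angle(J(w),\hat\theta)>\delta$.

Whp, $\|X\|\le C\sqrt N$ and $\hat\theta$ lies in a fixed shell $c\le|\vartheta|^2\le\gamma$. Take a deterministic $\delta$-net of this shell with at most $(C/\delta)^N$ points. To a net point $\vartheta$ attach the weights
$$g^\vartheta_\mu=G_{\gamma-|\vartheta|^2}\big(x_\mu\cdot\vartheta-|\vartheta|^2/2\big).$$

Suppose that the event in Proposition 1(d) holds and that $\angle(J(w),\hat\theta)\le\delta$. Let $\vartheta$ be the net point nearest to $\hat\theta$. By part (b), whp $|g^\vartheta-\hat w|\le C\delta\sqrt N$. Recall that $X^T\hat w$ is parallel to $\hat\theta$. With $P_\vartheta$ the projection onto $\vartheta^\perp$, we obtain, for small $\delta$,
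$$|P_\vartheta X^Tw|\le C\delta\sqrt N\,|w|,\qquad |P_\vartheta X^Tg^\vartheta|\le C\delta N,\qquad \mathrm{dist}(g^\vartheta,\mathbb Rw)\ge c\sqrt N.$$
Orthonormalizing $w$ and $g^\vartheta$ gives vectors $a_1,a_2$ with $|P_\vartheta X^Ta_i|\le C\delta\sqrt N$.

For fixed $w$ and $\vartheta$, these vectors depend only on $X\vartheta$. Given $\theta$, $V$ and $X\vartheta$, the restriction of $X$ to $\{\theta,\vartheta\}^\perp$ is standard Gaussian. The two inequalities thus have joint probability at most $(C\delta)^{2(N-2)}$. The union bound $2^p(C/\delta)^N(C\delta)^{2(N-2)}$ tends to zero for a sufficiently small $\delta$. ∎

For example, at $\eta=0$ and $\alpha=20$, values used in the figures of [1], hard selection need cost no more than $2.5\%$ of the Bayes error. The next theorem gives the true size of the loss for large $\alpha$.

**Theorem 2.** *Fix $\eta$ and $\gamma$, and let $s,\lambda,\bar m,v,d$ be given by (5) and (6) with $\kappa=1$. As first $N\to\infty$ and then $\alpha\to\infty$,*
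$$\frac{\Delta_h}{\Delta_B}=1+(K_\Delta+o_\alpha(1))\,e^{-2s\alpha},\qquad \frac{\Phi_h}{\Phi_B}=1+(K_\Phi+o_\alpha(1))\,4^{-\alpha},$$
*where*
$$K_\Delta=\frac{Iv}{\bar m^2}\exp\Big[\frac dv-1-\frac{2\lambda}{\sqrt\gamma}\Big(\frac{\bar m}I-1\Big)\Big],\qquad K_\Phi=\frac I{2\epsilon^2}\,e^{-\epsilon^2/I}.$$

*Proof.* By (2), (4) and Proposition 2, the first relative loss is $(1+o_\alpha(1))D_1/\chi$. By (3) and (4), an angle $\delta\ll\sqrt\chi$ between $J$ and $\hat\theta$ increases the angular error by the relative amount $(1+o_\alpha(1))\gamma\delta^2/(2\chi)$. The second relative loss is therefore $(1+o_\alpha(1))D_\epsilon/(2\epsilon^2\chi)$. Now insert (4) and (7). ∎

Here $s<\ln2$, because $\mathbb Ey\ne\sqrt\gamma$. The quadratic loss decays more slowly than the angular loss, since the subset must also give $J$ the correct length. In neither case is there a critical fraction of outliers. A breakdown of the kind predicted in [1] is thus not a limitation of hard selection as such.

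The optimal subsets should not be read as lists of informative examples. Appendix C shows that, for large $\alpha$, the subset with the best angle to $\hat\theta$ contains about half of all examples, whatever the fraction of outliers.

### 5.2 Stable Hard Selection

Call a deterministic hard rule *stable* if, for every $\omega>0$, there are $\tau>0$ and sets $\Omega_N$ of probability tending to one such that
$$X,X'\in\Omega_N,\quad\|X-X'\|\le\tau\sqrt N\quad\Longrightarrow\quad|w(X)-w(X')|^2\le\omega p.$$
The dependence of $\tau$ on $\omega$ and $\alpha$ is arbitrary. An example is any fixed number of soft EM steps from a fixed bounded start, followed by thresholding, provided the weights do not accumulate at the threshold.

**Theorem 3.** *For fixed $\eta,\gamma$ there are $c,\alpha_0>0$ such that, for $\alpha\ge\alpha_0$, every stable hard rule satisfies*
$$\liminf_{N\to\infty}\ \min\Big(\frac\Delta{\Delta_B},\frac\Phi{\Phi_B}\Big)\ge1+\frac c{\alpha\ln\alpha}.$$

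The proof is in appendix D. Stable rules therefore cannot improve on the guarantee of section four by more than a logarithmic factor, although exponentially better selections exist. The same scale, including the logarithm, appears for the symmetric binary perceptron in [14].

Theorem 3 is not a lower bound for all efficient algorithms, and we do not claim that the rounding algorithm is stable. It remains open whether polynomial time allows a relative loss $o(1/\alpha)$. The exact value of the loss at finite $\alpha$ is also open.

## Appendix A. Order parameters for soft selection

We prove Proposition 1.

**Part (a).** Add a weak observation $X'=p^{-1/2}V\theta^T+Z'$ with fresh standard Gaussian noise. A sufficient statistic for the pair $(X,X')$ follows the original model with $\theta$ replaced by $\sqrt{1+1/p}\,\theta$. The priors of these two vectors have relative entropy $O(N/p^2)\to0$. Their Bayes squared errors therefore differ by $o(1)$, since restricting estimates to a ball of radius $\sqrt\gamma+1$ costs only $o(1)$. Thus $U=\mathbb E[\theta\mid X,X']-\hat\theta$ satisfies $\mathbb E|U|^2\to0$.

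Consider $Y=p^{-1/2}X'^T\mathbf 1=\bar V\theta+\zeta$. Here $\bar V=p^{-1}\sum_\mu V_\mu\to\epsilon$, and $\zeta$ is standard Gaussian and independent of $(X,\theta,V)$. From $\mathbb E[UY^T\mid X]=\mathbb E[(\theta-\hat\theta)Y^T\mid X]$ we get
$$\epsilon\,\mathrm{Cov}(\theta\mid X)=\mathbb E\big[U\zeta^T+\bar VU\theta^T-(\bar V-\epsilon)(\theta-\hat\theta)\theta^T\bigm|X\big].$$
By Bessel's inequality, the first term has Frobenius norm at most $\mathbb E[|U|^2\mid X]^{1/2}$. The other two vanish in mean by Cauchy–Schwarz.

**Part (b).** Let $\langle\cdot\rangle_-$ be the posterior without the example $x=x_1$, and let $\theta_-$ be its mean. Put $q_-=|\theta_-|^2$ and $u=x\cdot\theta_-$. Take independent samples $\theta^1,\theta^2$ from this posterior. Part (a), applied to $p-1$ examples, shows that $\theta^1\cdot\theta^2-q_-$ and $\theta^1\cdot\theta_--q_-$ tend to zero. Each sample has the prior as its marginal law, which supplies the uniform integrability needed below.

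Define
$$L_\vartheta=e^{x\cdot\vartheta-|\vartheta|^2/2},\qquad M_\vartheta=(x\cdot\vartheta-|\vartheta|^2)L_\vartheta.$$
Suppose first that $x$ is an independent standard Gaussian vector. With $Q=\vartheta\cdot\vartheta'$,
$$\mathbb E_xL_\vartheta L_{\vartheta'}=e^Q,\qquad \mathbb E_xM_\vartheta M_{\vartheta'}=(Q+Q^2)e^Q.$$
Expanding squares shows that the four quantities
$$\langle L_\theta\rangle_--L_{\theta_-},\quad\langle M_\theta\rangle_--M_{\theta_-},\quad\langle(\theta-\theta_-)L_\theta\rangle_-,\quad\langle(|\theta|^2-\gamma)L_\theta\rangle_-$$
vanish in mean square. The true conditional law of $x$ has relative density $1-\epsilon+\epsilon\langle L_\theta\rangle_-$, which is bounded in $L^2$. Hence they also vanish in probability under the true law.

Since $n(V)/N$ concentrates and is bounded above and below, $\hat w_1-\langle V_1\rangle\to0$. Put $\varsigma=\sigma(u-q_-/2-\eta)$. Bayes' rule now gives
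$$\hat\theta=\theta_-+o(1),\qquad\hat w_1=\varsigma+o(1),\qquad x\cdot\hat\theta=u+(\gamma-q_-)\varsigma+o(1). \tag{10}$$
Also $q\le\gamma+o(1)$. Eliminating $u$ and using exchangeability proves (b).

**Part (c).** The identity $J(\hat w)=\hat\theta$ implies
$$q\,\frac{n(\hat w)}N=\frac1N\sum_\mu\hat w_\mu\,x_\mu\cdot\hat\theta.$$
Multiply by a bounded continuous $f(q)$, take expectations and apply (10). The summands are uniformly integrable because $x_\mu\cdot\hat\theta=\langle x_\mu\cdot\theta\rangle$.

We have $u=V_1q_-+\sqrt{q_-}\,z+o(1)$, with $V_1$ and $z$ independent of $q_-$. In this scalar channel, the conditional expectations of $\varsigma u$ and $\varsigma^2$ are $\epsilon q_-$ and $I(q_-)$. Since $n(\hat w)/N\to\alpha\epsilon+1/\gamma$, we find
$$\mathbb E\,f(q)\big[q-\alpha\gamma(\gamma-q)I(q)\big]\to0.$$
Choosing for $f$ the bracket itself, truncated to $[-1,1]$, proves (c).

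**Part (d).** By (10) and (c), every limiting law of $\hat w_1$ is free of atoms. The empirical mean of the weights tends to $\epsilon$. By Markov's inequality we can choose $a>0$, and then $a'>0$, such that the following hold together with probability at least $1/3$:

- $\mathrm{dist}(\hat w,\mathbb R\mathbf 1)\ge a\sqrt p$;
- at most $a^2p/8$ weights are smaller than $a'$.

If $w$ has more than $a^2p/4$ zeros, then $\mathrm{dist}(\hat w,\mathbb Rw)^2\ge a'^2a^2p/8$. Otherwise the distance is at least $a\sqrt p/2$, since the best multiplier of $w$ lies in $[0,1]$. ∎

## Appendix B. The Bayes estimate for large $\alpha$

Put $\mathbf e=\theta/|\theta|$ and $P=\mathrm{Id}-\mathbf e\mathbf e^T$. Decompose $X=y\,\mathbf e^T+Z$, where now $y=X\mathbf e$. Given $(\theta,y)$, the matrix $Z$ is standard Gaussian on $\mathbf e^\perp$. We condition on $(\theta,y)$ and use the law of large numbers for the $y_\mu$. The letters $g,m$ also denote the vectors $(g(y_\mu))_\mu$ and $(m(y_\mu))_\mu$. Let $\Pi_0$ be the projection onto the span of $\mathbf 1,y,g,m$.

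Let $\mathcal G$ be the event on which the following hold.

1. Every nonempty set $A$ of rows satisfies $\|X_A\|^2\le C\big(N+|A|\ln(ep/|A|)\big)$. In particular, $\|X\|\le C\sqrt p$.
2. For all $a$ in the range of $\Pi_0$, $|Z^Ta|^2=(1\pm N^{-1/4})N|a|^2$.
3. For $(f,r)=(g,\sqrt\gamma)$ and $(m,\kappa\sqrt\gamma)$, in operator norm,
$$\frac1p\sum_\mu f_\mu(1-f_\mu)(x_\mu-r\mathbf e)(x_\mu-r\mathbf e)^T=\mathbb E[f(1-f)(y-r)^2]\,\mathbf e\mathbf e^T+\mathbb E[f(1-f)]\,P+O(\alpha^{-1/2}).$$

This event holds whp, by two standard facts [15] and a union bound over $A$. First, the singular values of a standard Gaussian $N\times k$ matrix lie in $\sqrt N\pm(\sqrt k+u)$ with probability at least $1-2e^{-u^2/2}$. Second, the empirical second moment matrix of $p\ge N$ independent identically distributed subgaussian vectors has error $O(\sqrt{N/p})$ whp.

Property 3 persists, with error $o_\alpha(1)$, if $r\mathbf e$ is moved by $O(\alpha^{-1/3})$ and the coefficients are changed by bounded amounts of root mean square $O(\alpha^{-1/3})$. Indeed, only $O(p\alpha^{-4/9})$ of the changes exceed $\alpha^{-1/9}$, and property 1 controls those rows.

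Let $\mathcal B$ be the ball of radius $\alpha^{-1/3}$ about $\sqrt\gamma\,\mathbf e$. Differentiate (9), and use the preceding remark together with $\mathbb E\,g(y-\sqrt\gamma)^2=\mathbb Eg$. On $\mathcal G$, uniformly in $\mathcal B$,
$$\nabla\Psi=-\mathbb E[g^2(y-\sqrt\gamma)^2]\,\mathbf e\mathbf e^T-I\,P+o_\alpha(1).$$
Moreover, $\mathbb E\,g(y-\sqrt\gamma)=0$ gives
$$\Psi(\sqrt\gamma\,\mathbf e)=Z^Tg/p+O(1/\alpha),$$
which has norm $O(\alpha^{-1/2})$. Thus $\vartheta\mapsto\vartheta+c\Psi(\vartheta)$ is a contraction of $\mathcal B$, and $\mathcal B$ contains the starting point used in section four.

Write the fixed point as $\tilde\theta=b(\mathbf e+t)$ with $t\perp\mathbf e$. It lies within $O(\alpha^{-1/2})$ of the centre of $\mathcal B$, and
$$|\vartheta-\tilde\theta|\le C|\Psi(\vartheta)|\quad(\vartheta\in\mathcal B),\qquad t=\frac{Z^Tg}{pI\sqrt\gamma}+\frac{o_\alpha(1)}{\sqrt\alpha}. \tag{11}$$
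By Proposition 1, $|\hat\theta-\theta|^2\to\chi$ and $\Psi(\hat\theta)\to0$. Hence, in probability,
$$|\hat\theta-\tilde\theta|\to0,\qquad b\to b_\infty:=\frac{\gamma-\chi}{\sqrt\gamma}=\sqrt\gamma-\frac1{\alpha I\sqrt\gamma}+O(\alpha^{-2}). \tag{12}$$
We may therefore replace $\hat\theta$ by $\tilde\theta$ in what follows.

We also need the response of $t$ to a change of the data. Let $X,X'\in\mathcal G$ have the same $y$. Let $\tilde w$ and $\tilde w'$ be their weight vectors in (9), both evaluated at the fixed point $\tilde\theta$ of $X$. Then
$$p\,\Psi_{X'}(\tilde\theta)=(X'-X)^T\tilde w+(X'-\mathbf 1\tilde\theta^T)^T(\tilde w'-\tilde w).$$
The first part of (11), applied to $X'$, yields
$$|t'-t|\le\frac Cp\,|(X'-X)^T\tilde w|+\frac C{\sqrt p}\,|(X'-X)\tilde\theta|. \tag{13}$$

## Appendix C. Entropy and distance for hard selection

We prove Proposition 2. Define the transverse residual $R(w)=Z^Tw-(w\cdot y)\,t$, so that
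$$X^Tw=(w\cdot y)(\mathbf e+t)+R(w). \tag{14}$$
Call $w\in\{0,1\}^p$ *typical* if $|\Pi_0w-m|^2\le p\,\alpha^{-1/2}$.

### C.1 The probability of a small residual

**Lemma.** *For large $\alpha$, every fixed nonzero $w\in\{0,1\}^p$ and every $r>0$ satisfy*
$$\mathbb P\big(\mathcal G,\ |R(w)|\le r|w|\sqrt N\big)\le(Cr)^{N-1}. \tag{15}$$
*If $w$ is typical and $0<r\le1/\alpha$ does not depend on $N$, then*
$$\mathbb P\big(\mathcal G,\ |R(w)|\le r\sqrt{Np}\big)\le\exp\frac N2\Big[\ln\frac{r^2}v+1-\frac dv+o_\alpha(1)\Big]. \tag{16}$$

*Proof.* Fix a unit vector $a\perp g$ and condition on $(\mathrm{Id}-aa^T)Z$. The remaining randomness is the standard Gaussian vector $h=Z^Ta\in\mathbf e^\perp$. Consider two values $h,h'$ for which $\mathcal G$ holds. The data matrices differ by $a(h'-h)^T$. We have
$$|a\cdot\tilde w|\le|\tilde w-g|\le C\sqrt{p/\alpha},\qquad|P\tilde\theta|\le C/\sqrt\alpha.$$
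Thus (13) gives $|t'-t|\le C|h'-h|/\sqrt{\alpha p}$. Since $|w\cdot y|\le C|w|\sqrt p$,
$$|R'(w)-R(w)|\ge\big(a\cdot w-C|w|/\sqrt\alpha\big)\,|h'-h|. \tag{17}$$
In words, this change of the data moves the subset sum much more than the target.

The law of $g(y)$ has no atoms, while a multiple of $w$ takes at most two values. Hence the angle between $g$ and $w$ is bounded below, uniformly in $w$, and we can choose $a\perp g$ with $a\cdot w\ge c|w|$. By (17), the values of $h$ allowed in (15) form a set of diameter at most $Cr\sqrt N$. This proves (15).

For typical $w$, take $a$ along $w-\Pi_0w$. Then
$$(a\cdot w)^2=\sum_\mu w_\mu-|\Pi_0w|^2=p(v+o_\alpha(1)),\qquad R(w)=R(\Pi_0w)+(a\cdot w)h.$$
By (11), property 2 and $\mathbb E\,my=\kappa\sqrt\gamma\,\bar m$, we have $|R(\Pi_0w)|^2=Np(d+o_\alpha(1))$. Every allowed $h$ therefore has $|h|^2=N(d/v+o_\alpha(1))$.

By (17), the allowed set has diameter at most $2r\sqrt{N/v}\,(1+o_\alpha(1))$. The isodiametric inequality bounds its volume by
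$$\big[2\pi e\,r^2(1+o_\alpha(1))/v\big]^{(N-1)/2}.$$
Multiplying by the bound on the Gaussian density proves (16). ∎

### C.2 The lower bound

Fix $\delta>0$ with $\delta^2\le2D_\kappa$. For $\kappa=1$, call $w$ *close* if $|J(w)-\tilde\theta|\le\delta$. For $\kappa=\epsilon$, call it close if $\angle(J(w),\tilde\theta)\le\delta/(\epsilon\sqrt\gamma)$. In either case, (14) shows that a close $w$ is nonzero and satisfies
$$|R(w)|\le(1+o_\alpha(1))\,\frac{\delta\,|w\cdot y|}{\kappa\sqrt\gamma}\le C\delta\sqrt{\alpha N}\,|w|. \tag{18}$$
For $\kappa=1$, the component along $\mathbf e$ and (12) also give, whp,
$$|w\cdot y-b_\infty n(w)|\le2\delta\,n(w). \tag{19}$$
The *candidates* are the solutions of (19) when $\kappa=1$, and all nonzero $w$ when $\kappa=\epsilon$. This set does not depend on $Z$.

Let $\mathbb M$ be the product measure on $\{0,1\}^p$ with means $m_\mu$. Then
$$\ln\mathbb M(w)=\lambda\sum_\mu w_\mu(y_\mu-\kappa\sqrt\gamma)-ps+o(N).$$
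For a candidate, (12) and (19) give
$$-\frac1N\ln\mathbb M(w)=\Sigma+\frac{\kappa\lambda}{I\sqrt\gamma}\Big(\frac1p\sum_\mu w_\mu-\bar m\Big)+o_\alpha(1).$$
For $\kappa=\epsilon$ this is immediate, since $\lambda=0$. There are thus at most $e^{N(\Sigma+o_\alpha(1))}$ typical candidates.

Hoeffding's inequality, applied to an orthonormal basis of the range of $\Pi_0$, gives the atypical vectors mass at most $8e^{-p/(2\sqrt\alpha)}$. Hence there are at most $8e^{N(\Sigma+C-\sqrt\alpha/2)}$ atypical candidates. Apply (15) to them with $r=C\delta\sqrt\alpha=O(e^{-\Sigma})$. For large $\alpha$, whp none of them is close.

Now take $\delta^2=(1-\omega)D_\kappa$ with fixed $\omega\in(0,1)$. For typical candidates, (18) allows us to use (16) with $r^2=(1+o_\alpha(1))\alpha\bar m^2\delta^2$. By (7), the union bound is
$$\exp\frac N2\big[\ln(1-\omega)+o_\alpha(1)\big]\to0.$$
This proves both lower bounds. Together with the upper bounds below, the argument also shows that the minimizers are typical whp.

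### C.3 The upper bound

We first construct soft weights of high entropy. Let $\vartheta$ be $\kappa$ times the $k$th iterate of the contraction in appendix B, with $k=\lceil\alpha^2\rceil$. Consider the convex function
$$\mathcal L(\ell)=\frac1p\sum_\mu\ln\big(1+e^{\ell\cdot(x_\mu-\vartheta)}\big)-\frac N{p\gamma}\,\ell\cdot\vartheta$$
and the weights $m^\ell_\mu=\sigma(\ell\cdot(x_\mu-\vartheta))$. Write $H(u)$ for the entropy of independent bits with means $u_\mu$. Direct calculation gives
$$\nabla\mathcal L=\frac{n(m^\ell)}p\big(J(m^\ell)-\vartheta\big),\qquad \frac{H(m^\ell)}p=\mathcal L-\ell\cdot\nabla\mathcal L.$$
At $\ell=\lambda\mathbf e$, equations (11) and (12) yield, whp,
$$\mathcal L=\frac{\Sigma+o_\alpha(1)}\alpha,\qquad\nabla\mathcal L=\frac1pZ^T\Big(m-\frac{\kappa\bar m}Ig\Big)+\frac{o_\alpha(1)}{\sqrt\alpha}.$$
The squared norm of this gradient is $(d+o_\alpha(1))/\alpha$. Within distance $\alpha^{-1/3}$ of $\lambda\mathbf e$, appendix B gives the Hessian
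$$\mathbb E[m(1-m)(y-\kappa\sqrt\gamma)^2]\,\mathbf e\mathbf e^T+vP+o_\alpha(1).$$
The minimum of $\mathcal L$ is therefore $(\Sigma-d/(2v)+o_\alpha(1))/\alpha$, and gradient descent from $\lambda\mathbf e$ converges geometrically. After $k$ steps we have weights $u$ satisfying
$$|J(u)-\kappa\tilde\theta|\le Ce^{-c\alpha^2},\qquad\frac{H(u)}N=\Sigma-\frac d{2v}+o_\alpha(1),\qquad|u-m|^2=p\,o_\alpha(1). \tag{20}$$
Using $\mathbf e$ here is legitimate, because we are only proving that a good subset exists.

Next we condition on this computation, following [16, 17]. Given $(\theta,y)$, it uses a number of adaptively chosen products $Z\ell$ and $Z^Ta$ that is independent of $N$. Reveal also $Z^Ta$ for $a=\mathbf 1,y,u$, and for every vector $a=Z\ell$ already obtained. Let $\Pi$ be the projection onto the span of all the vectors $a$, and let $\Pi^\perp=\mathrm{Id}-\Pi$.

Each revealed product is a linear measurement of a Gaussian matrix. Conditionally on all of them, $\Pi^\perp Z$ vanishes on the queried vectors $\ell$ and remains standard Gaussian on their orthogonal complement in $\mathbf e^\perp$. Hence, simultaneously for all $w$,
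$$J(w)=J(\Pi w)+\frac{W^T\Pi^\perp w}{n(w)}, \tag{21}$$
where $W$ is a fresh standard Gaussian matrix with $N'=N-O(1)$ columns.

Let $\mathbb M_u$ be the product measure with means $u_\mu$, and put
$$\mathcal W=\big\{w:\ |\Pi w-u|\le p^{1/4},\ \ |\ln\mathbb M_u(w)+H(u)|\le p^{3/4}\big\}.$$
By Chebyshev's inequality, $\mathbb M_u(\mathcal W)\to1$. For $w\in\mathcal W$,
$$J(\Pi w)-J(u)\to0,\qquad|\Pi^\perp w|^2=p(v+o_\alpha(1)),\qquad n(w)=p(\bar m+o_\alpha(1)). \tag{22}$$

Put $a_w=\Pi^\perp w/|\Pi^\perp w|$. For $0<\phi<1$, each event $A_w=\{|W^Ta_w|^2\le N\phi\}$ has the chi-square probability
$$\pi_\phi=\exp\big[-\tfrac N2(\phi-1-\ln\phi)+o(N)\big].$$
Let $\rho=a_w\cdot a_{w'}$. Given $W^Ta_w$, the vector $W^Ta_{w'}$ has variance $1-\rho^2$ in each direction. Its probability of lying in a centred ball is largest when its mean is zero. Rescaling then gives
$$\frac{\mathbb P(A_w\cap A_{w'})}{\pi_\phi^2}\le\min\big\{(1-\rho^2)^{-N/2},\ \pi_\phi^{-1}\big\}. \tag{23}$$

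Average (23) over $w,w'\in\mathcal W$ under $\mathbb M_u\otimes\mathbb M_u$, in two ranges.

*The range $\rho^2\le1-\alpha^{-2}$.* We have $\Pi^\perp w\cdot\Pi^\perp w'=(w-u)\cdot(w'-u)+O(\sqrt p)$. By Hoeffding's inequality, the pairs with $|\rho|\ge r$ have mass at most $e^{-v^2r^2p+o(N)}$, uniformly for $r\in[0,1]$. For large $\alpha$, $(1-\rho^2)^{-N/2}\le e^{v^2\rho^2p/2}$ in this range. Its contribution is thus $e^{o(N)}$.

*The range $\rho^2>1-\alpha^{-2}$.* For fixed $w$, these $w'$ form at most two sets of Hamming diameter $O(p/\alpha^2)$. They number at most $e^{No_\alpha(1)}$, and so have mass at most $e^{-H(u)+No_\alpha(1)}$. Their contribution is at most one for a suitable
$$\phi=\exp\big[-1-2H(u)/N+o_\alpha(1)\big].$$

Apply the second moment inequality to $\sum_{w\in\mathcal W}\mathbb M_u(w)\mathbf 1_{A_w}$. It shows that some $A_w$ occurs with probability at least $e^{-o(N)}$. The function $\min_{w\in\mathcal W}|W^Ta_w|$ is $1$-Lipschitz in $W$. Gaussian concentration, used in the manner of [18], therefore bounds it whp by $\sqrt{N\phi}+o(\sqrt N)$.

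By (20)–(22), whp some hard selection satisfies
$$|J(w)-\kappa\tilde\theta|^2\le(1+o_\alpha(1))\frac{v\phi}{\alpha\bar m^2}=(1+o_\alpha(1))D_\kappa.$$
Since $|\tilde\theta|^2=\gamma+o_\alpha(1)$, both upper bounds follow. ∎

## Appendix D. Stable selection

We prove Theorem 3 by an overlap gap argument [14], with the conditioning and the correlation inequality used in [19].

Put $\beta=c_1/(\alpha\ln\alpha)$. For small $c_1$, there are at most $e^{N/40}$ sets of at most $\beta p$ rows. The singular value bound in appendix B then gives, whp, $|Z^Tu|\ge\frac12\sqrt N|u|$ for every $u$ supported on such a set. For these $u$, property 1 gives $|u\cdot y|\le C\sqrt N|u|$. Since $|t|\le C/\sqrt\alpha$, it follows that
$$|R(u)|\ge\tfrac13\sqrt N\,|u|. \tag{24}$$

Let $\tau_0=c_2\beta$ and $r^2=c_3\tau_0$, with small constants $c_2,c_3$. Say that the rule *succeeds* if its output is nonzero and $|R(w)|\le r|w|\sqrt N$. Suppose that along a subsequence it succeeds with probability at least $\pi_0>0$.

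Keep $(\theta,y)$ fixed and let $Z$ evolve as a stationary Ornstein–Uhlenbeck process with correlation $e^{-\tau}$ at time difference $\tau$. Observe it at times $j\tau_0/K$, $0\le j\le K$, and call the outputs $w_j$. Choose $K$ to be a large power of two, independent of $N$. By stability, whp consecutive outputs differ in at most $\beta p/2$ places.

Given its midpoint, the two halves of a stationary reversible path are independent and identically distributed. Repeated use of Jensen's inequality shows that all $K+1$ outputs succeed with probability at least $\pi_0^{2K}$.

For some $\tau\le\tau_0$ we can write
$$Z_j-Z_0=(e^{-\tau}-1)Z_0+\sqrt{1-e^{-2\tau}}\,Z',$$
where $Z'$ is independent of the data at time zero. Since $\tau_0\alpha\le1$, whp
$$|(Z_j-Z_0)^Tw_0|+|(Z_j-Z_0)^T\tilde w_0|\le C\sqrt{\tau_0Np},\qquad|(Z_j-Z_0)\tilde\theta_0|\le C\sqrt{\tau_0N}.$$
By (13), $|t_j-t_0|\le C\sqrt{\tau_0/\alpha}$. When all outputs succeed, these estimates give
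$$|R_j(w_j-w_0)|\le C\sqrt{\tau_0Np}.$$
If $|w_j-w_0|^2\le\beta p$, then (24) improves this to $|w_j-w_0|^2\le C\tau_0p\le\beta p/2$. By induction on $j$, the final output lies within Hamming distance $\beta p/2$ of $w_0$.

Given $Z_0$, at most $e^{N/40}$ vectors lie within that distance. The conditional law of $Z_K$ is Gaussian with variance at least $\tau_0$ per entry. The diameter argument for (15) applies to this law, whatever its mean. Each vector therefore succeeds on $\mathcal G$ with conditional probability at most $(Cr/\sqrt{\tau_0})^{N-1}$. For small $c_3$ the union bound tends to zero, contradicting the lower bound $\pi_0^{2K}$.

Thus the rule fails whp. The first inequality in (18), for the angle, holds for every $\delta=o_\alpha(1)$. It follows that whp
$$\angle(J,\hat\theta)^2\ge\frac{c\,r^2}\alpha=\frac{c'}{\alpha^2\ln\alpha}.$$
The same bound, with another constant, holds for $|J-\hat\theta|^2$. Equations (2)–(4) complete the proof. ∎
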